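# Regularised Sampling Can Destabilise Online Preference Optimisation: The Stability Threshold of Nash-MD-PG

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash-MD-PG and IPO-MD align a policy with preferences by playing against a geometric mixture of that policy and a reference. Calandriello et al. (2024) showed that the two algorithms have the same fixed point. We show that this equivalence cannot be extended to convergence, even with tabular policies and exact gradients. Let $\beta\in(0,1)$ be the mixture weight and $\tau$ the regularisation strength. Whenever $\tau\le\sqrt\beta(1-\beta)/38$, there is a three-action Bradley-Terry problem on which Nash-MD-PG approaches a periodic orbit from every initial policy other than the fixed point, while IPO-MD converges.

This range is optimal up to a constant: for $\tau\ge2\sqrt\beta(1-\beta)$ the fixed point is locally stable in every game, and for $\tau\ge\sqrt\beta$ it is globally attracting. The failure is also common. In a random game with $n$ actions, Nash-MD-PG is unstable for all small $\tau$ with probability at least $1/2-n2^{-n}$. For Gaussian games with Gaussian reference logits and sufficiently small $\beta$, this probability tends to one.

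## 1 Introduction

Nash learning from human feedback looks for a policy that no other policy beats in pairwise comparisons. Munos et al. (2024) gave a mirror descent algorithm for the regularised problem, Nash-MD, and proved that its last iterate converges. Its distinctive ingredient is *regularised sampling*: the opponent is a geometric mixture of the current policy and the reference. The version used to train language models, Nash-MD-PG, fixes the mixture weight $\beta$ and takes policy gradient steps.

Calandriello et al. (2024) combined regularised sampling with the IPO loss of Azar et al. (2024), obtaining IPO-MD. They proved that IPO-MD and Nash-MD-PG have the same expected update direction at $\beta=0$. For $\beta>0$, they found that the updates differ but the fixed points coincide. This leaves open whether the difference between the updates can change the outcome of training.

We show that it can, and determine when. First, for every $\beta\in(0,1)$, we construct three-action problems on which the common fixed point attracts IPO-MD and repels Nash-MD-PG. Nash-MD-PG then cycles, and for small $\beta$ the cycles can pass arbitrarily close to every deterministic policy. Second, we prove a matching positive result for any number of actions: the regularisation that Nash-MD-PG needs for stability is $\Theta(\sqrt\beta(1-\beta))$. Finally, we show that instability is frequent in random games.

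The closest earlier results concern other algorithms. Tiapkin et al. (2025) give a sufficient condition for convergence at $\beta=0$. Chen et al. (2026) find oscillations in iterated IPO with large updates and cyclic preferences. Our examples need only infinitesimal steps, a fixed reference and Bradley-Terry preferences. To our knowledge, they are the first proof that Nash-MD-PG can fail to converge to its own fixed point. Appendix A discusses related work further.

## 2 Background

We recall the setting and the two algorithms.

### 2.1 Preference optimisation in bandits

**Preferences.** There are $n$ actions, and $p(y\succ y')=1-p(y'\succ y)$ is the probability that $y$ is preferred to $y'$. Put $A_{yy'}=p(y\succ y')-\frac12$. The matrix $A$ is skew-symmetric, and $|v^\top Av'|\le\frac12\|v\|_1\|v'\|_1$. The reference policy $\pi^{\rm ref}$ has full support, and $\tau>0$.

**Policies.** Policies are tabular: $\pi=\mathrm{softmax}(\theta)$ with $\theta\in\mathbb R^n$. Unless stated otherwise, $\beta\in(0,1)$. We write
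$$\gamma=1-\beta,\qquad \nu\propto\pi^{\gamma}(\pi^{\rm ref})^\beta,\qquad F(\pi)=\mathrm{diag}(\pi)-\pi\pi^\top .$$
Functions, powers and products of vectors are componentwise. We use $\circ$ to emphasise a componentwise product and $\cdot$ for the inner product. The matrix $F(\pi)$ annihilates constants and is positive definite on $H=\{x:\sum_yx_y=0\}$.

### 2.2 Nash-MD-PG

Nash-MD-PG samples $y\sim\pi$ and $y'\sim\nu$, and moves $\theta$ along
$$\nabla_\theta\log\pi_y\,\Big(A_{yy'}-\tau\log\frac{\pi_y}{\pi^{\rm ref}_y}\Big).\tag{1}$$
Since $\nabla_\theta\log\pi_y=e_y-\pi$, the expected update defines the flow
$$\dot\theta=F(\pi)\big(A\nu-\tau\log(\pi/\pi^{\rm ref})\big).\tag{2}$$

### 2.3 IPO-MD

IPO-MD samples both actions from $\nu$ and orders them as $(y^+,y^-)$ according to $p$. With $u=\log(\pi/\pi^{\rm ref})$, it descends the loss $(u_{y^+}-u_{y^-}-1/(2\tau))^2$, holding $\nu$ fixed. Up to a constant, the expected loss is $2u^\top F(\nu)u-\frac4\tau u^\top F(\nu)A\nu$. After rescaling time, its flow is
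$$\dot\theta=F(\nu)\big(A\nu-\tau\log(\pi/\pi^{\rm ref})\big).\tag{3}$$

We obtain (3) directly from the loss. Proposition 5.1 of Calandriello et al. (2024) has the score $e_y-\pi$ where (3) has $e_y-\nu$. Its proof takes $\mathbb E_{y\sim\nu}[\nabla\log\pi_y]$ to vanish, whereas here it equals $\nu-\pi$. Their description of the fixed point is unaffected.

### 2.4 The common fixed point

Both flows are stationary exactly at policies with $\pi^*\propto\pi^{\rm ref}\exp(A\nu^*/\tau)$, where $\nu^*$ is the mixture formed from $\pi^*$. Equivalently, $\nu^*$ is the regularised Nash equilibrium at strength $\tau/\gamma$ (Calandriello et al., 2024, Proposition 5.2). That equilibrium exists and is unique (Munos et al., 2024, Proposition 1), so the same holds for $\pi^*$. The fixed-point condition can be written as
$$\pi^*\propto\nu^*\exp(\beta A\nu^*/\tau),\qquad \pi^{\rm ref}\propto\nu^*\exp(-\gamma A\nu^*/\tau).\tag{4}$$
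In particular, we may prescribe any positive $\nu^*$ and define the reference by (4).

## 3 Comparative discussion of the two dynamics

Let $x\in H$ be the projection of $\theta-\log\pi^*$. Then
$$\pi=\pi^*e^{x}/Z,\qquad Z=\pi^*\cdot e^x,\qquad \nu\propto\nu^*e^{\gamma x}.$$
With $w=A(\nu-\nu^*)-\tau x$, Nash-MD-PG is $\dot x=X(x):=F(\pi)w$, and IPO-MD is $\dot x=F(\nu)w$. The Jacobian of $X$ at the fixed point is
$$J=F(\pi^*)\big(\gamma AF(\nu^*)-\tau I\big).\tag{5}$$
We call $\pi^*$ *linearly unstable* if some eigenvalue of $J$ on $H$ has positive real part, and *repelling* if all of them do.

**Energy.** The function $V(x)=\sum_ye^{-x_y}$ is strictly convex and coercive on $H$, with its minimum at $0$. Along Nash-MD-PG we have $\dot x_y=\pi_y(w_y-\pi\cdot w)$ and $\pi_ye^{-x_y}=\pi^*_y/Z$. Hence
$$Z\dot V=(\pi-\pi^*)\cdot w=(\pi-\pi^*)^\top A(\nu-\nu^*)-\tau D,\tag{6}$$
where
$$D=(\pi-\pi^*)\cdot x=\mathrm{KL}(\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\pi).$$
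The first term on the right of (6) is at most $2$, and $D\to\infty$ as $\|x\|\to\infty$ in $H$. So $V$ decreases outside a compact set, and **all trajectories of Nash-MD-PG are bounded**.

That first term vanishes at $\beta=0$ by skew-symmetry, and at $\beta=1$ because $\nu=\nu^*$. At both endpoints, $V$ is therefore a strict Lyapunov function and the flow converges for every $\tau>0$.

The same calculation provides our point of comparison. Under IPO-MD, $\tilde x=\gamma x$ satisfies
$$\dot{\tilde x}=\gamma F(\nu)\big(A(\nu-\nu^*)-(\tau/\gamma)\tilde x\big),\qquad\nu\propto\nu^*e^{\tilde x}.$$
Up to a change of time, this is the $\beta=0$ flow at strength $\tau/\gamma$. Hence **the IPO-MD flow converges to $\pi^*$ from every initial policy**.

**Volume.** Since $F(\pi)=\nabla^2\log Z$, we have $\sum_y\partial_yF_{yz}=\partial_z\operatorname{tr}F=-2(F\pi)_z$. In $\operatorname{div}(Z^2X)$, this contribution cancels the one from $\nabla\log Z^2=2\pi$. What remains is
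$$\operatorname{div}(Z^2X)=Z^2\mathcal E,\qquad \mathcal E=\gamma T(\pi,\nu)-\tau\operatorname{tr}F(\pi),\tag{7}$$
where $T(\pi,\nu)=\operatorname{tr}(F(\pi)AF(\nu))$. Note that $\mathcal E(0)=\operatorname{tr}J$. Expanding the trace and using skew-symmetry gives
$$T(\pi,\nu)=\big(\pi\circ\nu-(\pi\cdot\nu)\nu\big)^\top A(\pi-\nu).\tag{8}$$
In self-play $\pi=\nu$, so $T=0$ and the weighted volume contracts. With regularised sampling, $T$ can be positive.

Table 1 summarises the comparison, including the results proved below.

| Method | Actions in the gradient | Opponent | Regularisation needed for stability in all games |
|---|---|---|---|
| Self-play ($\beta=0$) | $\pi$ | $\pi$ | any $\tau>0$ |
| Fixed opponent ($\beta=1$) | $\pi$ | $\pi^{\rm ref}$ | any $\tau>0$ |
| IPO-MD | $\nu$ | $\nu$ | any $\tau>0$ |
| Nash-MD-PG | $\pi$ | $\nu$ | $\Theta(\sqrt\beta(1-\beta))$ |

*Table 1. Stability of the tabular flows.*

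## 4 Cycles of Nash-MD-PG

Throughout this section, we assume
$$0<\tau\le\frac{\sqrt\beta\,(1-\beta)}{38}.\tag{9}$$
This range contains $(\beta,\tau)=(0.125,0.008)$, the values selected for Nash-MD-PG in Appendix B.3 of Calandriello et al. (2024).

### 4.1 Construction

Take three actions, with
$$A=\begin{pmatrix}0&s&s'\\-s&0&s\\-s'&-s&0\end{pmatrix},\qquad\nu^*=\tfrac17(3,1,3),\qquad d=(1,0,-1).$$
Then $A\nu^*=ad$, where $a=(s+3s')/7$. Define $\pi^{\rm ref}$ by (4). The fixed point is
$$\pi^*\propto(3e^{k},1,3e^{-k}),\qquad k=a\beta/\tau.$$
Write $c=A_{12}+A_{23}+A_{31}=2s-s'$. We use two choices of the entries.

- **Game I** is the Bradley-Terry model with rewards $(\log99,0,-\log99)$. Here $s=0.49$ and $s'=\frac12-\frac1{9802}$, so $c>0.48$ and $a>0.28$. Only the reference depends on $(\beta,\tau)$.
- **Game II** has $s=\frac3{14}+a$ and $s'=2a-\frac1{14}$, with $a=4\tau/\sqrt\beta\le\frac2{19}$. Here $c=\frac12$ and $k=4\sqrt\beta$, so the probabilities in $\pi^*$ are bounded below by an absolute constant.

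By (9), both games satisfy $c\ge0.48$ and $k\ge4\sqrt\beta$.

Game I shows the mechanism. Suppose that $\pi$ rarely plays the worst action, 3, so that updates mainly move $\theta_1$ and $\theta_2$ by opposite amounts. Because $\nu_1>\nu_2$, a move towards action 1 makes the *opponent* play action 3 less often. Actions 1 and 2 do almost equally well against action 3, so the advantage of 1 over 2 grows. This reinforces the original move.

### 4.2 Analysis

For $v,v'\in H$ and any probability vector $\nu$, we have $v^\top Av'=c\det[v,v',\nu]$. Indeed, both sides are alternating bilinear forms on the plane $H$, and they agree at $(e_1-e_3,e_2-e_3)$. So (8) becomes
$$T(\pi,\nu)=c\det[\pi\circ\nu,\pi,\nu].\tag{10}$$

**Proposition 4.1.** *Assume (9). In Games I and II, $\pi^*$ is repelling for Nash-MD-PG. Every trajectory that does not start at $\pi^*$, including the one started at $\pi^{\rm ref}$, approaches a non-constant periodic orbit.*

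*Proof.* At $\nu=\nu^*$, subtract $\frac37$ times the second column in (10) from the first. This leaves $-\frac27\pi_2e_2$ in the first column, so
$$T(\pi,\nu^*)=\tfrac{6c}{49}\,\pi_2(\pi_1-\pi_3).$$
Since $\operatorname{tr}F(\pi)=2(\pi_1\pi_2+\pi_2\pi_3+\pi_1\pi_3)$,
$$\frac{T(\pi^*,\nu^*)}{\operatorname{tr}F(\pi^*)}=\frac{6c}{49}\,h(k),\qquad h(k)=\frac{\sinh k}{2\cosh k+3}.$$
The derivative $h'(k)=(2+3\cosh k)/(2\cosh k+3)^2$ is positive and decreasing on $[0,\infty)$. Also $h(0)=0$ and $h(4)>0.47$. Therefore $h(k)\ge h(4\sqrt\beta)\ge0.47\sqrt\beta$, and
$$\frac{T(\pi^*,\nu^*)}{\operatorname{tr}F(\pi^*)}\ge\frac{6\cdot0.48\cdot0.47}{49}\sqrt\beta>\frac{\sqrt\beta}{37}.\tag{11}$$
With (7) and (9), this gives $\operatorname{tr}J>0$.

Let $\hat A$ be the compression of $A$ to $H$. On this plane, $\hat AF(\nu^*)$ has zero trace and non-negative determinant. Hence
$$\det\nolimits_HJ=\det\nolimits_HF(\pi^*)\,\big(\tau^2+\gamma^2\det\nolimits_H(\hat AF(\nu^*))\big)>0.$$
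Both eigenvalues thus have positive real part.

Lyapunov's equation now gives a positive definite quadratic form $Q$ with $\nabla Q\cdot X>0$ in a punctured neighbourhood of $0$. So $0$ is not a limit point of any other trajectory. Trajectories are bounded, and $0$ is the only zero of $X$. By the Poincaré–Bendixson theorem, a non-empty compact limit set of a smooth planar flow that contains no zero is a periodic orbit (Perko, 2001, Chapter 3). Finally, $\pi^{\rm ref}\ne\pi^*$ because $a\ne0$. ∎

The instability belongs to the expected update, so baselines and other unbiased variance reduction leave it in place. It also persists in discrete time, with or without sampling noise. The proof is in Appendix B.1.

**Proposition 4.2.** *Assume (9), and consider Game I or II.*

1. *With exact gradients and any non-negative step sizes, the iterates of Nash-MD-PG converge to $\pi^*$ only if one of them equals $\pi^*$.*
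2. *With the sampled update (1), a fixed batch size and step sizes $\eta t^{-\alpha}$, where $\eta>0$ and $\frac12<\alpha\le1$, they converge to $\pi^*$ with probability zero.*

### 4.3 Size of the cycles

A very small cycle would matter little. The next result, proved in Appendix B.2, shows that the cycles are large.

**Proposition 4.3.** *Assume (9).*

1. *There is an absolute constant $\delta_0>0$ such that every periodic orbit in Game II contains a policy with $\|\pi-\pi^*\|_1\ge\delta_0$.*
2. *For each $\varepsilon>0$ there is $\delta>0$ such that the following holds in Game II when $\beta\le\delta$ and $\tau\le\delta\sqrt\beta$. The fixed point satisfies $\|\pi^*-\frac17(3,1,3)\|_1\le\varepsilon$. Every periodic orbit lies in $\{\min_y\pi_y\le\varepsilon\}$, and for each action $y$ it contains a policy with $\pi_y\ge1-\varepsilon$. The same holds in Game I if, in addition, $\beta\le\delta\tau$.*

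Thus, on a Bradley-Terry problem where IPO-MD converges to a well-spread policy, Nash-MD-PG can return forever to playing the worst action almost deterministically.

## 5 The stability threshold

We now show that the range (9) cannot be enlarged by more than a constant factor.

The scale $\sqrt\beta$ can be anticipated from (4). The log-ratios between $\pi^*$ and $\nu^*$ vary by at most $\beta/\tau$. This mismatch breaks the cancellation in (6), and it competes with damping of strength $\tau$. The two balance when $\tau^2\approx\beta$. Appendix B.3 proves the required bound over the whole simplex.

**Proposition 5.1.** *For any number of actions, any preferences and any reference:*

1. *if $\tau\ge\sqrt\beta$, the Nash-MD-PG flow converges to $\pi^*$ from every initial policy, and $V$ is a strict Lyapunov function;*
2. *if $\tau\ge\frac54(1-\beta)$, every eigenvalue of $J$ on $H$ has negative real part.*

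Let $\tau_c(\beta)$ be the supremum of the values of $\tau$ for which, in some finite problem, $\pi^*$ is not locally asymptotically stable under (2).

**Proposition 5.2.** *For every $\beta\in(0,1)$,*
$$\tfrac1{38}\sqrt\beta(1-\beta)\le\tau_c(\beta)\le2\sqrt\beta(1-\beta).$$
*For $\beta\le\frac12$, the corresponding threshold for global convergence lies between $\sqrt\beta/76$ and $\sqrt\beta$.*

*Proof.* Proposition 4.1 gives the lower bounds. If $\beta\le\frac12$, then $\sqrt\beta\le2\sqrt\beta\gamma$. If $\beta\ge\frac12$, then $\frac54\gamma\le2\sqrt\beta\gamma$. So Proposition 5.1 gives the upper bounds. ∎

## 6 Random games

The games of Section 4 were designed to be unstable. We now consider games that were not.

Call $A$ *generic* if all its principal submatrices of even order are invertible. Almost every $A$ is generic, and a generic game has a unique unregularised Nash equilibrium $\nu^\circ$ (Appendix C). Say that $(A,\pi^{\rm ref},\beta)$ is *unstable under weak regularisation* if $\pi^*$ is linearly unstable for Nash-MD-PG for all sufficiently small $\tau>0$.

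**Proposition 6.1.**

1. *Let $A$ be generic, with $\nu^\circ$ not uniform on its support. For every $\beta\in(0,1)$, a non-empty open set of references makes the problem unstable under weak regularisation.*
2. *Fix any $\beta\in(0,1)$ and any reference. Draw the entries of $A$ above the diagonal independently from a symmetric density on $[-\frac12,\frac12]$. The problem is unstable under weak regularisation with probability at least $\frac12-n2^{-n}$.*
3. *Let $G$ be skew-symmetric with independent standard Gaussian entries above the diagonal, and let $A=G/(2\max|G_{yy'}|)$. Independently, draw the reference logits i.i.d. from $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. With probability tending to one as $n\to\infty$, there is $\beta_0=\beta_0(A,\pi^{\rm ref})>0$ such that the problem is unstable under weak regularisation for every $\beta\in(0,\beta_0)$.*

The proof is in Appendix C. The second part uses a symmetry that reverses the sign of $T$. For the third, a small mixture weight damps or amplifies each rotational mode of self-play, and given the game, these outcomes are independent.

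## 7 Conclusion

IPO-MD and Nash-MD-PG share a fixed point, but for no $\beta\in(0,1)$ do they share its stability. Nash-MD-PG needs regularisation of order $\sqrt\beta(1-\beta)$ in the worst case, although the two algorithms it interpolates between converge for every $\tau>0$. This is a reason to draw both actions from the mixture that does not depend on gradient variance.

Our results concern tabular policies and exact mixtures. They do not show that this instability caused the differences observed with language models. We have not determined the sharp constant in Proposition 5.2, the order of the threshold for *global* convergence as $\beta\to1$, or whether the probability in Proposition 6.1(2) tends to one at fixed $\beta$.

# Appendices

## A Related Work

**Nash learning.** The convergence theorem of Munos et al. (2024) concerns mirror descent in policy space, with a mixture weight tied to a decreasing step size. It does not cover (2). Tiapkin et al. (2025) analyse parametrised, stochastic self-play under a lower bound on the regularisation, and remove that condition by adding a proximal outer loop. Those guarantees do not involve a mixture opponent. At the other endpoint, $\beta=1$, Mei et al. (2020) prove convergence of entropy-regularised softmax policy gradient. Zhou et al. (2025) report simulations in which Nash-MD-PG does poorly under weak regularisation.

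**Cycling.** Chen et al. (2026) study a discrete iteration that fully optimises the IPO loss in each round and may refresh the reference. They prove instability in rock-paper-scissors, and collapse under strongly transitive preferences. Conserved energies and volumes are standard tools for unregularised zero-sum games (Mertikopoulos et al., 2018). Flokas et al. (2019) combine them with the Poincaré–Bendixson theorem for parametrised strategies. Identities (6) and (7) are in that spirit. The cycles here are different in kind, since they surround a repelling fixed point of a regularised game.

**Techniques.** Appendix B.2 uses Dulac's criterion and the classical Poincaré–Pontryagin method for perturbing a family of closed orbits. The distribution of equilibrium supports used in Appendix C is due to Brandl (2017), who also exploits sign symmetries. We rederive the case that we need.

## B Proofs

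### B.1 Proof of Proposition 4.2

Let $Q$ be the quadratic form from the proof of Proposition 4.1. For $x$ near $0$ and any $\eta\ge0$, convexity gives
$$Q(x+\eta X(x))\ge Q(x)+\eta\nabla Q(x)\cdot X(x)\ge Q(x).$$
If $x_t\to0$, then $Q(x_t)$ is eventually non-decreasing and tends to zero. Hence $x_t=0$ for some $t$.

For the second part we use Theorem 1 of Pemantle (1990), in the following form. Suppose that
$$x_{t+1}=x_t+\eta t^{-\alpha}\big(X(x_t)+\xi_t\big),$$
where $\frac12<\alpha\le1$, $X$ is smooth, and the $\xi_t$ are martingale differences. Suppose that, near a linearly unstable zero of $X$, the $\xi_t$ are bounded and $\mathbb E[(v\cdot\xi_t)^+\mid\mathcal F_t]$ is bounded below by a positive constant for all unit vectors $v$. Then $x_t$ converges to that zero with probability zero.

Our noise takes finitely many values, which depend continuously on $x$, as do their probabilities. Given a unit vector $v\in H$, some action $y$ has $v\cdot(e_y-\pi)\ne0$. Row $y$ of $A$ is not constant, since it contains both $0$ and $\pm s$. So the component of (1) along $v$ is not constant, and neither is its batch average. Thus $\mathbb E[(v\cdot\xi_t)^+\mid\mathcal F_t]>0$. Compactness makes the bound uniform in $v$ and in $x$ near $0$. ∎

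### B.2 Proof of Proposition 4.3

The field $X$ is tangent to any periodic orbit $\Gamma$. By (7) and the divergence theorem,
$$\int_{\operatorname{int}\Gamma}Z^2\mathcal E\,dx=0.\tag{12}$$
In particular, no periodic orbit lies in a convex set on which $\mathcal E>0$. We also use two standard facts about smooth planar flows (Perko, 2001, Chapter 3). A periodic orbit encloses a zero of the field, and it meets a transversal segment in at most one point.

**Part 1.** For $v,z\in H$, define $\Psi(v,z)=T(\pi,\nu)/\operatorname{tr}F(\pi)$, where $\nu\propto\nu^*e^v$ and $\pi\propto\nu e^z$. By (10) with $c=\frac12$, this smooth function does not depend on $\beta$ or $\tau$. It satisfies $\Psi(v,0)=0$. So there is an absolute constant $C$ such that
$$\|\nabla_z\Psi\|\le C,\qquad\|\nabla_v\Psi\|\le C\|z\|\qquad\text{for }\|v\|\le1,\ \|z\|\le7.$$
The state $x$ corresponds to $(v,z)=(\gamma x,kd+\beta x)$, and $\|kd\|\le6\sqrt\beta$. For $\|x\|\le1$ it follows that
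$$|\Psi(\gamma x,kd+\beta x)-\Psi(0,kd)|\le7C\sqrt\beta\,\|x\|.$$
Together with (9) and (11), this gives
$$\frac{\mathcal E(x)}{\operatorname{tr}F(\pi)}\ge\gamma\sqrt\beta\Big(\frac1{37}-\frac1{38}-7C\|x\|\Big).$$
Hence $\mathcal E>0$ on a ball of absolute radius, and every periodic orbit has a point outside this ball. The entries of $\pi^*$ have an absolute lower bound, so $\|\pi-\pi^*\|_1$ has one too at that point.

**Part 2.** The field $X$ involves $A$ only through its compression to $H$, which is determined by $c$. Fix $c>0$, and regard $X$ as a smooth function of $x$ and three parameters $(k,\beta,\tau)$, with
$$\pi\propto\nu^*e^{kd+x},\qquad\nu\propto\nu^*e^{\gamma x}.$$
In either game, the hypotheses and $k\ge4\sqrt\beta$ imply that, as $\delta\to0$,
$$k\to0,\qquad\beta/k\to0,\qquad\tau/k\to0.\tag{13}$$
In particular, $\pi^*\to\nu^*$. We show that in this limit the periodic orbits leave every compact set.

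*The limiting flow.* At $(k,\beta,\tau)=(0,0,0)$ the field is $X_0=F(\nu)A(\nu-\nu^*)$, with $\nu=\nu^*e^x/Z$ and $Z=\nu^*\cdot e^x$. Its only zero is $0$, because $c\ne0$. By (6) it conserves $V$. So each curve $\{V=v\}$ with $v>3$ is a periodic orbit of $X_0$.

*The limiting expansion rate.* Uniformly on compact sets,
$$\pi-\nu=k\,\nu\circ\big(d-(\nu\cdot d)\mathbf 1\big)+O(k^2+\beta).$$
Substituting in (10) and using (13) shows that $\mathcal E/k$ converges, uniformly on compact sets, to
$$\mathcal E_0=c\,\nu_1\nu_2\nu_3\det[\nu,d,\mathbf 1]=c\,\nu_1\nu_2\nu_3\,(\nu_1+\nu_3-2\nu_2).$$

**Lemma B.1.** *For every $v>3$, $\int_{\{V\le v\}}Z^2\mathcal E_0\,dx>0$.*

*Proof.* Put $q=\nu^*e^x$. Then $\log q$ ranges over a plane on which $q_1q_2q_3$ is constant, and
$$Z=\sum_yq_y,\qquad\nu=q/Z,\qquad V=\sum_y\nu^*_y/q_y.$$
The integrand is a positive constant times $(\nu_1-\nu_2)/Z+(\nu_3-\nu_2)/Z$.

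Let $R$ exchange $q_1$ and $q_2$. It preserves area and $Z$, and changes the sign of $\nu_1-\nu_2$. On $\{q_1>q_2\}$,
$$V(Rq)-V(q)=(\nu^*_1-\nu^*_2)(1/q_2-1/q_1)>0.$$
Cancelling mirror-image points therefore gives
$$\int_{\{V\le v\}}\frac{\nu_1-\nu_2}Z\,dx=\int_{\{q_1>q_2,\ V(q)\le v<V(Rq)\}}\frac{\nu_1-\nu_2}Z\,dx.$$
The last domain has positive area, since the curve $\{V=v\}$ meets the ray through $(1,-1,0)$, on which $q_1>q_2$. So the integral is positive. Exchanging $q_3$ and $q_2$ treats the other term. ∎

*No periodic orbit meets a given compact set.* Fix $v_1>3$. Suppose that, along a sequence of parameters satisfying (13), there are periodic orbits $\Gamma_j$ meeting $\{V\le v_1\}$.

Since $\mathcal E_0(0)>0$, there is $v_0\in(3,v_1)$ such that $\mathcal E_j>0$ on $\{V\le v_0\}$ for large $j$. By (12), $\Gamma_j$ is not contained in that set. Being connected, it has a point $x_j$ with $v_0\le V(x_j)\le v_1$. Pass to a subsequence with $x_j\to\bar x$, and let $\Gamma=\{V=V(\bar x)\}$.

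Take a short segment through $\bar x$ that is transversal to $X_0$, and hence to $X_j$ for large $j$. By continuous dependence, the trajectory through $x_j$ hits this segment near time zero, and again after approximately one period of $\Gamma$. The two hitting points coincide, because $\Gamma_j$ is periodic. Thus $\Gamma_j\to\Gamma$ uniformly as parametrised closed curves.

The winding numbers about any point off $\Gamma$ then agree for large $j$. So the interiors are uniformly bounded and their indicator functions converge almost everywhere. Dividing (12) by $k_j$ and passing to the limit contradicts Lemma B.1.

*Conclusion.* For small $\delta$, every periodic orbit lies in $\{V>v_1\}$. It encloses $0$, so for each action $y$ it crosses the ray through $3e_y-\mathbf 1$. For $v_1$ large enough, uniformly over $k\in[0,1]$, the condition $V>v_1$ implies $\min_y\pi_y\le\varepsilon$, and implies $\pi_y\ge1-\varepsilon$ on the ray for $y$. ∎

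### B.3 Proof of Proposition 5.1

**Part 1.** We bound the first term on the right of (6). Introduce the intermediate policy $\rho\propto\pi^*e^{\gamma x}$, and put
$$\Delta=\rho-\pi^*,\qquad D_1=(\pi-\rho)\cdot x,\qquad D_2=\Delta\cdot x.$$
Then $D_1+D_2=D$. The symmetrised KL divergences of the pairs $(\pi,\pi^*)$, $(\pi,\rho)$ and $(\rho,\pi^*)$ are $D$, $\beta D_1$ and $\gamma D_2$. Pinsker's inequality gives
$$\|\pi-\pi^*\|_1^2\le D,\qquad\|\pi-\rho\|_1^2\le\beta D_1,\qquad\|\Delta\|_1^2\le\gamma D_2.\tag{14}$$

Let $f=\nu^*/\pi^*$ and $\kappa=\beta/\tau$. The entries of $A\nu^*$ lie in $[-\frac12,\frac12]$, so (4) gives $\max f/\min f\le e^\kappa$. Since $\nu=f\circ\rho/(f\cdot\rho)$ and $f\cdot\pi^*=1$,
$$\nu-\nu^*=\frac{f\circ\Delta-(f\cdot\Delta)\nu^*}{f\cdot\rho}.$$
Write $f=\bar f\mathbf 1+\tilde f$, where $\bar f=(\max f+\min f)/2$. As $\Delta\in H$, we have $f\cdot\Delta=\tilde f\cdot\Delta$. Hence $\nu-\nu^*=\lambda\Delta+\zeta$, where
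$$0<\lambda=\frac{\bar f}{f\cdot\rho}\le\frac{e^\kappa+1}2,\qquad\|\zeta\|_1\le\frac{2\|\tilde f\|_\infty}{\min f}\|\Delta\|_1\le(e^\kappa-1)\|\Delta\|_1.$$

By skew-symmetry and (14),
$$(\pi-\pi^*)^\top A\Delta=(\pi-\rho)^\top A\Delta\le\tfrac12\sqrt{\beta\gamma D_1D_2}\le\tfrac14\sqrt{\beta\gamma}\,D.$$
Also $(\pi-\pi^*)^\top A\zeta\le\frac12(e^\kappa-1)\sqrt\gamma\,D$. Together these give
$$(\pi-\pi^*)^\top A(\nu-\nu^*)\le\sqrt\gamma\Big(\frac{(e^\kappa+1)\sqrt\beta}8+\frac{e^\kappa-1}2\Big)D.\tag{15}$$

Now let $\tau\ge b:=\sqrt\beta$. Then $\kappa\le b\le1$, so $e^\kappa\le1+b+b^2\le1+2b$. The coefficient of $D$ in (15) is at most
$$\tfrac34\,b\,(1+b)\sqrt{1-b^2}\le\tfrac{9\sqrt3}{16}\,b<0.98\,\tau,$$
because $(1+b)\sqrt{1-b^2}$ is largest at $b=\frac12$. By (6), $Z\dot V\le-0.02\,\tau D$, which is negative for $x\ne0$. Since $V$ is coercive, $\pi^*$ is globally asymptotically stable.

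**Part 2.** Suppose that $Jx=zx$ with $\operatorname{Re}z\ge0$, where $x\in\mathbb C^n\setminus\{0\}$ and $\sum_yx_y=0$. Put $v=\gamma AF(\nu^*)x$. Then
$$\|v\|_\infty\le\tfrac\gamma2\,\mathbb E_{y\sim\nu^*}|x_y-\nu^*\cdot x|\le\tfrac\gamma2\|x\|_\infty,$$
since the mean absolute deviation is at most the root mean square.

The eigenvalue equation reads $zx_y=\pi^*_y(v_y-\tau x_y-\mu)$, where $\mu=\pi^*\cdot(v-\tau x)$. Equivalently,
$$\tau x_y=g_y(v_y-\mu),\qquad g_y=\frac{\tau\pi^*_y}{z+\tau\pi^*_y}.$$
The numbers $g_y$ satisfy $0<|g_y|\le1$ and lie in a common closed quadrant. Hence $|\sum_yg_y|\ge\sum_y|g_y|/\sqrt2$. From $\sum_yx_y=0$ we get $\mu=\sum_yg_yv_y/\sum_yg_y$, so $|\mu|\le\sqrt2\|v\|_\infty$. Therefore
$$\tau\|x\|_\infty\le\frac{1+\sqrt2}2\,\gamma\|x\|_\infty<\frac54\gamma\|x\|_\infty,$$
which contradicts $\tau\ge\frac54\gamma$. ∎

## C Supplementary Study of Random Games

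We first reduce Proposition 6.1 to a statement about the limit $\tau\to0$.

### C.1 Preliminary results

An unregularised Nash equilibrium is a probability vector $\nu$ with $A\nu\le0$. Write $A_S$ for the principal submatrix of $A$ on a set $S$.

**Lemma C.1.** *A generic game has a unique equilibrium $\nu^\circ$. Its support $S$ has odd size, and $\ker A_S$ is spanned by $\nu^\circ$.*

*Proof.* An equilibrium exists by the minimax theorem. If $\nu$ is one, with support $S$, then $\nu^\top A\nu=0$ forces $A_S\nu=0$. By genericity, $|S|$ is odd and $A_S$ has rank $|S|-1$. If $\nu$ and $\nu'$ are equilibria, so is their midpoint. On its support, the non-positive vectors $A\nu$ and $A\nu'$ sum to zero, so both vanish. The kernel there is one-dimensional, so $\nu=\nu'$. ∎

**Lemma C.2.** *Let $A$ be generic, and let $\pi^\circ\propto\nu^\circ(\nu^\circ/\pi^{\rm ref})^{\beta/\gamma}$. If*
$$M=F(\pi^\circ)A_SF(\nu^\circ)$$
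*has an eigenvalue with positive real part, the problem is unstable under weak regularisation. Moreover,*
$$\operatorname{tr}M=(\nu^\circ\circ\pi^\circ)^\top A_S\,\pi^\circ.\tag{16}$$

*Proof.* The policy $\nu^*$ is a regularised best response to itself at strength $\tau/\gamma$. Hence $(A\nu^*)_y\le(\tau/\gamma)\log(1/\pi^{\rm ref}_y)$ for all $y$. Every limit point as $\tau\to0$ is thus an equilibrium, so $\nu^*\to\nu^\circ$ and $\pi^*\to\pi^\circ$. By (5), $J$ converges to $\gamma M$ padded with zeros. Eigenvalues depend continuously on the matrix, and eigenvectors of $J$ with non-zero eigenvalue have coordinate sum zero. This proves the first claim. Equation (16) follows from (8) and $A_S\nu^\circ=0$. ∎

From now on, vectors are restricted to $S$, and we write $\nu,\pi$ for $\nu^\circ,\pi^\circ$. Let $N=|S|$, and let $\mathcal A_\nu$ be the space of skew-symmetric matrices on $S$ that annihilate $\nu$.

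**Lemma C.3.** *Suppose that a measurable property holds for almost every positive probability vector $\nu$ and almost every matrix in $\mathcal A_\nu$. Then it holds for almost every skew-symmetric matrix with a positive kernel vector.*

*Proof.* A matrix in $\mathcal A_\nu$ is determined by its leading block $B$ of order $N-1$, which is an arbitrary skew-symmetric matrix. The map $(\nu,B)\mapsto A_S$ is smooth, and its domain and codomain both have dimension $N(N-1)/2$. It therefore maps null sets to null sets. ∎

### C.2 Proof of Proposition 6.1

**Part 1.** As the reference varies, $\pi$ depends on it continuously and ranges over all positive distributions on $S$. The function (16) vanishes at $\pi=\nu$. Its derivative there, in a direction $\xi$ with zero sum, is $-\xi^\top A_S\nu^2$.

Suppose that this derivative vanishes for all such $\xi$. Then $A_S\nu^2$ is constant. It is also orthogonal to $\nu$, so it is zero. Lemma C.1 gives $\nu^2\propto\nu$, so $\nu$ is uniform, contrary to assumption. Hence $\operatorname{tr}M>0$ for a non-empty open set of references, and Lemma C.2 applies.

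**Part 2.** The game is almost surely generic. Fix an odd set $S$ with $N\ge3$, and consider the event that $S$ is the equilibrium support.

We first show that $\operatorname{tr}M\ne0$ almost surely on this event. For fixed $\nu$, (16) is linear in $A_S\in\mathcal A_\nu$. It is a non-zero functional whenever $\nu\circ\pi$, $\pi$ and $\nu$ are linearly independent. To see this, project the first two vectors onto $\nu^\perp$, obtaining $v$ and $v'$, and evaluate at $A_S=vv'^\top-v'v^\top$.

Dividing by $\pi$, we need independence of $\nu$, $\mathbf 1$ and $(\pi^{\rm ref}/\nu)^{\beta/\gamma}$. Their minor on the first three coordinates is analytic in $\nu$. It is unbounded as $\nu_1\to0$ with $\nu_2-\nu_3$ bounded away from zero. It is therefore non-zero almost everywhere, and Lemma C.3 proves the claim.

Now negate the block $A_S$, leaving all other entries unchanged. This preserves the law of $A$. It also preserves $A\nu^\circ$, and hence the equilibrium and its support. It changes the sign of $\operatorname{tr}M$. Summing over $S$ gives
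$$\mathbb P(\operatorname{tr}M>0)=\tfrac12\,\mathbb P(N\ge3).$$
Finally, $N=1$ exactly when one action beats all the others, which has probability $n2^{1-n}$.

**Part 3.** Positive rescaling changes neither $\nu$ nor the signs of the real parts of the eigenvalues of $M$. We may therefore replace $A$ by $G$.

*The equilibrium.* For odd $S$, rotation invariance shows that $\ker G_S$ has the law of the line spanned by a standard Gaussian vector $g$. This line meets the positive orthant with probability $2^{1-N}$. Given $G_S$ with such a kernel, the inequalities $(G\nu)_y\le0$ for $y\notin S$ all hold with probability $2^{N-n}$.

It follows that the support is uniform among odd sets, so $N\to\infty$ in probability. Given the support, $\nu$ has the law of $|g|/\|g\|_1$. Condition on $S$ with $N=2r+1\ge3$, and let $\ell$ be the projection of $\log\nu$ onto the zero-sum subspace $H\subset\mathbb R^S$. Then
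$$\mathbb E[\|\ell\|^2\mid S]\le N\,\mathbb E\log^2|g_1|\le Cr\tag{17}$$
for an absolute constant $C$.

*The modes of self-play.* At $\beta=0$, the matrix $M$ equals $K=F(\nu)G_SF(\nu)$, which is skew-symmetric on $H$. The linear map $G_S\mapsto K$ is injective on $\mathcal A_\nu$, since $\mathbb R^S=H\oplus\operatorname{span}\nu$. By dimension, it is a bijection onto the skew-symmetric operators on $H$.

For non-uniform $\nu$, the projection $\tilde\nu$ of $\nu$ onto $H$ is non-zero. Almost every $K$ is invertible on $H$ and has $\tilde\nu$ as a cyclic vector. Indeed, each condition is the non-vanishing of a polynomial. Both hold for a tridiagonal skew-symmetric matrix with non-zero off-diagonal entries, in an orthonormal basis beginning with $\tilde\nu/\|\tilde\nu\|$.

By Lemma C.3, $K$ almost surely has simple eigenvalues $\pm i\omega_1,\dots,\pm i\omega_r$ on $H$, with $\omega_j>0$. Moreover, the unit eigenvector $x_j$ for $i\omega_j$ satisfies $\nu\cdot x_j\ne0$, where $\cdot$ is extended bilinearly. Choose its phase so that $\nu\cdot x_j>0$. The $x_j$ and their conjugates are orthonormal. So the real vectors $v_j=\sqrt2\operatorname{Im}x_j\in H$ are orthonormal too, and they depend only on $G$.

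*The effect of the mixture.* Put $u=\log(\nu/\pi^{\rm ref})$ and $\epsilon=\beta/\gamma$, so that $\pi\propto\nu e^{\epsilon u}$. Let $\tilde u=u-(\nu\cdot u)\mathbf 1$. Differentiating $F(\pi)v=\pi\circ(v-(\pi\cdot v)\mathbf 1)$ gives, for any fixed $v$,
$$\frac{d}{d\epsilon}\Big|_0F(\pi)v=\tilde u\circ F(\nu)v-\big(u\cdot F(\nu)v\big)\nu.$$
Take $v=G_SF(\nu)x_j$, for which $F(\nu)v=i\omega_jx_j$. Since $K$ is normal and $i\omega_j$ is simple, the corresponding eigenvalue $z_j(\epsilon)$ of $M$ satisfies
$$z_j'(0)=\bar x_j^\top M'(0)\,x_j=i\omega_j\Big(\sum_y\tilde u_y|x_{j,y}|^2-(u\cdot x_j)(\nu\cdot x_j)\Big).$$
Therefore
$$\operatorname{Re}z_j'(0)=\frac{\omega_j\,(\nu\cdot x_j)}{\sqrt2}\,(u\cdot v_j).$$
If $u\cdot v_j>0$ for some $j$, then $\operatorname{Re}z_j>0$ for all small $\beta>0$, and Lemma C.2 gives the conclusion.

*The probability that no mode is amplified.* Given $G$, the variables $u\cdot v_j$ are independent Gaussians with means $\ell\cdot v_j$ and variance $\sigma^2$. Fix $L>0$. If $\|\ell\|^2\le Lr$, at least $r/2$ of these means have absolute value at most $\sqrt{2L}$. Let $\Phi$ be the standard normal distribution function. By (17) and Markov's inequality,
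$$\mathbb P\big(u\cdot v_j\le0\text{ for all }j\mid S\big)\le\frac CL+\Phi\big(\sqrt{2L}/\sigma\big)^{r/2}.$$
Average over $S$, let $n\to\infty$, and then let $L\to\infty$. The probability tends to zero. ∎
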